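\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\Si}{\Sigma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\f}{\mathcal{F}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\oa}{\mathcal{O}}
\newcommand{\wa}{\mathcal{W}}
\newcommand{\ja}{\mathcal{J}}
\newcommand{\ka}{\mathcal{K}}
\newcommand{\ra}{\mathcal{R}}
\newcommand{\qs}{q^\star}
\newcommand{\ms}{m^\star}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{Counting the hidden states and Brownian motions of a diffusion from one discretely observed path}
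\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $X=h(Y)$ of a diffusion $Y$ is observed at the times $i/n$ in $[0,1]$. The model is real analytic and possibly degenerate. Its coefficients, its dimension, the number of its Brownian motions and the function $h$ are all unknown. We identify the smallest number of Brownian motions and the smallest number of state variables that the observed path cannot rule out. Except for special starting points, both are attained by one model, which is locally unique up to a change of coordinates and a Girsanov change of drift. We construct estimators that almost surely equal these two numbers for all large $n$, and we prove that no such estimator exists for $C^\infty$ models. The construction uses estimators of iterated volatilities of every order $k$, which converge at the optimal rate $n^{-1/2^k}$.
\end{abstract}

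\section{Introduction}

High frequency data on a fixed time interval carry precise information about the noise that drives a process. Jacod, Lejay and Talay \cite{JLT} asked how many Brownian motions are needed to drive a continuous It\^o semimartingale $X$. This number is the maximal rank of the diffusion matrix of $X$, and Jacod and Podolskij \cite{JP} obtained tests for it through a random perturbation of the data. Later work deals with noisy observations \cite{FP} and with local alternatives \cite{RW,St}.

The rank only counts the Brownian motions that appear in the equation of $X$ itself. For a single asset it equals one in the Black--Scholes model, in the Heston model and in every multi-factor stochastic volatility model. To choose among such models one needs two other numbers. The first is the number of Brownian motions in the whole system, including those which drive the volatility, its volatility, and so on. The second is the number of state variables. This paper determines both from the data.

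We assume only that $X=h(Y)$, where $Y$ is a diffusion and the model is real analytic. No bound on the dimension is given, and no ellipticity, ergodicity or genericity is required. We attach two integers $\qs$ and $\ms$ to the model. Theorem \ref{T1} shows that the path of $X$ rules out every smooth model with fewer than $\qs$ Brownian motions or fewer than $\ms$ states. Outside a singular set it provides a model with exactly these dimensions that cannot be ruled out, and it describes all pairs of models that a single path fails to separate. Our main result, Theorem \ref{T3}, gives estimators of $\qs$ and $\ms$ which are strongly consistent for every analytic model, even when $X$ is one-dimensional. It also reconstructs the hidden state of the minimal model.

Partial answers are known at the first level below $X$. One-factor or local volatility models are tested against stochastic volatility in \cite{CD,PR}, and a test of perfect correlation between price and volatility is suggested at the end of Section 3 of \cite{JP}. A Fourier procedure for the number of latent factors of stochastic volatility models is proposed in \cite{AMS}. The rate $n^{-1/4}$ for the volatility of volatility is due to \cite{Ho,Ve}. The idea of reading geometric quantities, including Lie brackets, from iterated cross-volatilities of one trajectory goes back to Malliavin, Mancino and their coauthors \cite{BM,MMR}, who work with an observed state. Latent dimensions are selected by heuristic criteria in \cite{Ga,Ha}. We know of no earlier consistent estimator of either number for a nonlinear hidden diffusion of unknown dimension.

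Our method uses two operations that can be carried out on a path: taking a quadratic covariation, and differentiating a stochastic integral whose martingale part vanishes. Both are familiar from singular filtering problems with a known model \cite{BJ,CKX}. We show that, away from the singular set, their iterates exhaust what a short piece of path can reveal. They define an auxiliary family of vector fields, to which we apply ideas from the realization theory of deterministic control systems \cite{Fl,HK,Su}. On the statistical side, we find a pair of error bounds that is reproduced by both operations. This gives estimators at every depth, with constants explicit enough to let the depth grow with $n$. The results are asymptotic: we obtain no limit law, and the usable depth grows very slowly. Section \ref{S4} shows that this slowness is intrinsic.

Section \ref{S2} introduces the models, the two integers and the minimal realization. Section \ref{S3} presents the estimators and their asymptotic behavior. Section \ref{S4} contains two impossibility results, and the proofs are collected in Section \ref{S5}.

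\section{Model, observables and the minimal realization}\label{S2}

\subsection{The setting}

A \emph{smooth model} $\Si$ consists of a manifold $M$ of dimension $N$, vector fields $V_0,\dots,V_q$ on $M$, a map $h:M\to\R^d$, all of class $C^\infty$, and a point $y_0\in M$. The model is \emph{analytic} if $M$, the $V_j$ and $h$ are real analytic. With a $q$-dimensional Brownian motion $W$ we set
\begin{equation}\label{sde}
dY_t=V_0(Y_t)\,dt+\sum_{j=1}^qV_j(Y_t)\circ dW^j_t,\qquad Y_0=y_0,\qquad X_t=h(Y_t),
\end{equation}
up to the lifetime $\zeta$ of $Y$. Time may be one of the state variables. We observe $(X_{i/n})_{0\le i\le n}$, and all statistical statements hold on the set $\{\zeta>1\}$. The diffusion matrix of $Y$ is $c=\sum_{j\ge1}V_j\otimes V_j$, and we write
\[
L=V_0+\frac12\sum_{j=1}^qV_j^2,\qquad \nabla f=(V_1f,\dots,V_qf),\qquad \Ga(f,g)=\nabla f\cdot\nabla g .
\]

By Nagano's theorem \cite{Na}, a family of analytic vector fields partitions the manifold into connected immersed analytic submanifolds, called leaves, whose tangent spaces are spanned by the fields and their iterated Lie brackets. The process $Y$ stays in the leaf of $y_0$ for $V_0,\dots,V_q$ (Lemma \ref{L1}). Replacing $M$ by this leaf does not change $X$. For analytic models the following is therefore no restriction, and we always impose it.
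\medskip

\noindent{\bf Assumption (A):} $M$ is connected, and $V_0,\dots,V_q$ together with their iterated brackets span the tangent space at every point.\qed

Let $P^\Si_t$ be the law of $(X_s)_{s\le t}$ restricted to $\{\zeta>t\}$. Two models are \emph{confounded} if $P_t^\Si$ and $P_t^{\Si'}$ are not mutually singular for some $t>0$. Models that are not confounded can be told apart without error from an arbitrarily short piece of path. Confounded models cannot. The numbers $N$ and $q$ themselves are not identifiable, because Girsanov's theorem allows hidden variables to be placed in the drift.

\subsection{Observables}

An \emph{expression} is a finite tree built from the symbols $1,x^1,\dots,x^d$ by the operations
\[
f+g,\qquad f-g,\qquad fg,\qquad \Ga(f,g),\qquad \La(a_1,\dots,a_\nu;f_1,\dots,f_\nu).
\]
Its \emph{size} $|f|$ is the number of nodes. Its \emph{depth} is the largest number of nodes of type $\Ga$ or $\La$ along a branch. In any smooth model an expression has a value, which is a function on $M$ denoted by the same letter: $x^i$ stands for $h^i$, and
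\[
\La(a;f)=\sum_{\mu}a_\mu\,V_0f_\mu .
\]
An expression is \emph{admissible} for $\Si$ if each of its subexpressions $\La(a;f)$ satisfies
\begin{equation}\label{adm}
\sum_\mu a_\mu\nabla f_\mu\equiv0\quad\text{on }M.
\end{equation}
The values of admissible expressions are called \emph{observables}, and they form a ring $\oa$. The reason for the name is that $\Ga(f,g)(Y)$ is the time derivative of $\langle f(Y),g(Y)\rangle$, while under \eqref{adm} the process $\La(a;f)(Y)$ is the time derivative of $\sum_\mu\int a_\mu(Y)\circ df_\mu(Y)$.

For $g=(g_1,\dots,g_r)$ let $G(g)=\det(\Ga(g_i,g_k))_{i,k\le r}$, with $G=1$ when $r=0$. For an analytic model we define
\begin{equation}\label{inv}
\begin{array}{l}
\qs=\max\{r:\ G(g)\not\equiv0\ \text{ for some }g\in\oa^r\},\\[1mm]
\ms=\max\{m:\ dz_1\wedge\dots\wedge dz_m\not\equiv0\ \text{ for some }z\in\oa^m\}.
\end{array}
\end{equation}
Then $\qs\le q$ and $\qs\le\ms\le N$. The maximal rank studied in \cite{JP} is obtained by allowing only components of $h$ in the first line. A point $y$ is \emph{regular} if $G(g)(y)\ne0$ for some $g\in\oa^{\qs}$ and $dz_1,\dots,dz_{\ms}$ are independent at $y$ for some $z\in\oa^{\ms}$. The regular points form an open set $M_{\rm reg}$.

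\begin{rem}\rm
In the following examples $d=1$, the rank of $X$ is one, and differently named Brownian motions are independent.

a) If $dX=b(Y)dt+\sigma(X)dW$ with $\sigma>0$, all observables are functions of $X$. Thus $(\qs,\ms)=(1,1)$, whatever hidden variables enter $b$.

b) If $dX=e^SdW$ and $dS=-Sdt+dW$, then $(\qs,\ms)=(1,2)$.

c) If $dX=e^SdW$ and $dS=B\,dt$ for a Brownian motion $B$, then $(\qs,\ms)=(2,3)$. Quadratic covariations alone never reveal $B$, but $\La(1;\Ga(x,x))=2Be^{2S}$ does.

d) Let $dX=\sqrt{v^1+v^2}\,dW^0$ and $dv^i=\kappa_i(\theta_i-v^i)dt+\xi_i\sqrt{v^i}\,dW^i$, with $v^i,\xi_i>0$. The volatility of $v^1+v^2$ reveals $\xi_1^2v^1+\xi_2^2v^2$. Hence $(\qs,\ms)=(3,3)$ if $\xi_1\ne\xi_2$, and $(\qs,\ms)=(2,2)$ if $\xi_1=\xi_2$.\qed
\end{rem}

\subsection{The reduced model}

Two analytic models are \emph{locally isomorphic} if there is an analytic diffeomorphism between neighborhoods of their starting points which matches the starting points, the maps $h$ and the diffusion matrices, and which matches the drifts $V_0$ up to a vector field in the range of the diffusion matrix. Below, $\|\cdot\|$ is the total variation norm.

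\begin{theo}\label{T1}
Let $\Si$ be an analytic model.

a) Every smooth model confounded with $\Si$ has dimension at least $\ms$, and its diffusion matrix has rank at least $\qs$ somewhere. In particular it uses at least $\qs$ Brownian motions. If it is analytic, it has the same $\qs$ and $\ms$ as $\Si$.

b) Almost surely $Y_t$ is regular for almost all $t<\zeta$. Suppose that $y_0$ is regular, and let $\tau\le\zeta$ be the exit time of $Y$ from $M_{\rm reg}$. There is an analytic model $\ov\Si$, called the reduced model, which has dimension $\ms$ and a diffusion matrix of constant rank $\qs$, and which satisfies
\begin{equation}\label{ac}
\PP\big((X_s)_{s\le t}\in\cdot\,,\ \tau>t\big)\ll P^{\ov\Si}_t\quad\text{for all }t>0,\qquad \lim_{t\downarrow0}\|P_t^\Si-P_t^{\ov\Si}\|=0 .
\end{equation}
The second property also holds for an analytic model on an open subset of $\R^{\ms}$ with exactly $\qs$ Brownian motions.

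c) Two analytic models with regular starting points are confounded if and only if their reduced models are locally isomorphic. If $y_0$ is regular, every analytic model of dimension $\ms$ that is confounded with $\Si$ is locally isomorphic to $\ov\Si$.
\end{theo}

Thus, for regular $y_0$, the integers $\qs$ and $\ms$ are the minima of $q$ and $N$ over all models that the path cannot rule out. By the Markov property the same description applies after almost every time, whatever the starting point.

\begin{rem}\rm
The path may carry extra information at the exceptional times when $Y$ is not regular, which is why \eqref{ac} stops at $\tau$. If $dX=X\,dW+B\,dt$ with an independent Brownian motion $B$, then $(\qs,\ms)=(1,1)$ and $M_{\rm reg}=\{x\ne0\}$. At a zero of $X$, the value of $B$ appears as the slope of the path.\qed
\end{rem}

\section{The asymptotic results and estimation of the two dimensions}\label{S3}

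\subsection{Estimators of the observables}

We use the scales
\begin{equation}\label{scales}
\de_0=\frac1n,\qquad l_k=\lfloor\de_k^{-1/2}\rfloor,\qquad \de_{k+1}=l_k\de_k,\qquad\text{so that}\quad \tfrac14\,n^{-2^{-k}}\le\de_k\le n^{-2^{-k}}.
\end{equation}
We always take $n$ so large that the integers $l_k$ in use are at least $4$. For an expression $f$ of depth $k$ and a multiple $t$ of $1/n$ in $[0,1-\de_k]$, we define a statistic $\wh f_t$ based on the observations in $[t,t+\de_k]$. We put $\wh1_t=1$ and $\wh x^{\,i}_t=X^i_t$, and we perform sums, differences and products pointwise. For a node $\Ga$ or $\La$ of depth $k+1$ we write $\de=\de_k$, $l=l_k$ and $\wh f_{(i)}=\wh f_{t+i\de}$, and we set
\begin{align}
\wh{\Ga(f,g)}_t&=\frac1{(l-3)\de}\sum_{i=0}^{l-4}\big(\wh f_{(i+3)}-\wh f_{(i)}\big)\big(\wh g_{(i+2)}-\wh g_{(i+1)}\big),\label{estG}\\
\wh{\La(a;f)}_t&=\frac1\de\sum_{i=1}^{l-2}w_i\ \wh a_{(i-1)}\cdot\big(\wh f_{(i+1)}-\wh f_{(i)}\big)+\frac12\sum_\mu\wh{\Ga(a_\mu,f_\mu)}_t .\label{estL}
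\end{align}
Here $w_i=6i(l-1-i)/(l(l-1)(l-2))$, and the last terms of \eqref{estL} are computed with the same $\de$ and $l$. Formula \eqref{estG} is a version of Zhou's correction for observation noise \cite{Zh}. The noise is now the error made at the previous level, which is correlated with the signal.

\begin{theo}\label{T2}
Let $\Si$ be a smooth model and $f$ an admissible expression of depth $k$. On the set $\{\zeta>1\}$ we have, for each $t\in[0,1)$,
\begin{gather*}
\wh f_{\lfloor nt\rfloor/n}-f(Y_t)=O_{\PP}\big(n^{-2^{-k-1}}\big),\\
\de_k\sum_{i=0}^{\lfloor1/\de_k\rfloor-1}\wh f_{i\de_k}-\int_0^1f(Y_s)\,ds=O_{\PP}\big(n^{-2^{-k}}\big).
\end{gather*}
\end{theo}

For $k=1$ and $k=2$ these are the known rates for the volatility and for the volatility of volatility.

\subsection{Two determinant criteria}

It would be wrong to test all expressions up to a growing size. Some of them may violate \eqref{adm} by an undetectably small amount, and they would then count hidden variables that are not observable. We therefore search along a particular list, in which only finitely many non-zero quantities have to be recognized.

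Let $g=(g_1,\dots,g_r)$ be expressions, let $C=(\Ga(g_i,g_k))_{i,k}$, and let $C^\sharp$ be the adjugate of $C$. In any smooth model we have the vector fields
\begin{equation}\label{D}
D_i=\Ga(g_i,\cdot)\quad(1\le i\le r),\qquad D_0=G(g)V_0-\sum_{i,k=1}^r(V_0g_k)\,C^\sharp_{ki}\,D_i .
\end{equation}
They also act on expressions, since $D_0f=\La(G(g),-b_1,\dots,-b_r;f,g_1,\dots,g_r)$ with $b_k=\sum_iC^\sharp_{ki}D_if$. Determinants are always written out by the Leibniz formula. The Gram identity
\[
\Big|G(g)\nabla f-\sum_kb_k\nabla g_k\Big|^2=G(g)\,G(g,f)
\]
shows that
\begin{equation}\label{D0adm}
g,f\ \text{admissible and }G(g,f)\equiv0\quad\Longrightarrow\quad D_0f,\dots,D_rf\ \text{admissible}.
\end{equation}

Let $\wa(g)$ be the list of all \emph{words} $D_{i_1}\cdots D_{i_j}\varphi$, where $j\ge0$, the indices lie in $\{0,\dots,r\}$ and $\varphi\in\{x^1,\dots,x^d,g_1,\dots,g_r\}$. We fix an order on this list in which $j$ is non-decreasing. Let $\ja_m(g)$ be a fixed enumeration of the determinants
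\begin{equation}\label{J}
J=\det(U_iz_k)_{i,k\le m},
\end{equation}
where $z_k\in\wa(g)$ and each $U_i$ is one of $D_0,\dots,D_r$ or an iterated bracket of them. Each entry is an integer combination of words, so $J$ is an expression. The empty determinant equals $1$.

\begin{prop}\label{P1}
Let $\Si$ be analytic, and let $g=(g_1,\dots,g_r)$ be admissible with $G(g)\not\equiv0$.

a) If $G(g,f)\not\equiv0$ for some $f\in\wa(g)$, then the first such word and all earlier words are admissible.

b) Otherwise all words are admissible, $r=\qs$, and $\ms$ is the largest $m$ such that $J\not\equiv0$ for some $J\in\ja_m(g)$.
\end{prop}

\subsection{The main result}

Choose integers $k_n\to\infty$ with $k_n=o(\log\log n)$. An expression $f$ is \emph{detected} if $|f|\le k_n$ and $\max_t|\wh f_t|>1/\log n$. The procedure starts with the empty family $g$.

\begin{enumerate}
\item Go through the words $f\in\wa(g)$ in order, and stop before the first one with $|G(g,f)|>k_n$. If $G(g,f)$ is detected for one of these words, append the first such $f$ to $g$ and repeat this step with the new family.
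\item Otherwise let $\wh q_n$ be the length of $g$. Let $\wh m_n$ be the largest $m\ge1$ such that some $J\in\ja_m(g)$ is detected, and $\wh m_n=0$ if there is none. Let $z^n$ be the family $(z_1,\dots,z_{\wh m_n})$ in the first detected element of $\ja_{\wh m_n}(g)$.
\end{enumerate}
The procedure terminates because of the bound on the size. It uses no information about the model.

\begin{theo}\label{T3}
For every analytic model we have, almost surely on $\{\zeta>1\}$,
\[
(\wh q_n,\wh m_n)=(\qs,\ms)\qquad\text{for all large }n.
\]
Moreover $z^n$ is eventually equal to a non-random admissible family $z$, and $\max_t|\wh z_t-z(Y_t)|\to0$. For almost every $t$, the functions $z$ are local coordinates for the reduced model started from $Y_t$.
\end{theo}

Consequently, for any hypothesis on $(\qs,\ms)$ and its complement, the test based on $(\wh q_n,\wh m_n)$ almost surely makes only finitely many errors. For one asset with non-zero volatility, $\ms=1$ is the hypothesis of a time-homogeneous local volatility, up to the drift and locally in time. The hypothesis $\qs=1$ says that no second Brownian motion is visible at any depth.

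\begin{rem}\label{Rnoise}\rm
Suppose that we observe $X_{i/n}+\xi_i$, where the $\xi_i$ are i.i.d., centered, independent of $W$ and have a finite exponential moment. Take $\de_0=\lfloor\sqrt n\rfloor/n$, and let $\wh x_t$ be the average of the observations in $(t,t+\de_0]$. Then Theorem \ref{T3} remains true, and Theorem \ref{T2} holds with $n$ replaced by $\sqrt n$ in the rates. The proof is at the end of Subsection \ref{S55}.\qed
\end{rem}

\section{The limits of the method}\label{S4}

We first show that no estimator avoids the loss of a square root at each level. For $k\ge1$, $\theta\in[1,2]$ and $\psi=(2+\sin)^{1/2}$, consider the analytic model
\begin{equation}\label{tower}
dS^j=\psi(S^{j+1})\,dW^j\quad(0\le j\le k-2),\qquad dS^{k-1}=\theta\,dW^{k-1},\qquad S_0=0,\qquad X=S^0 .
\end{equation}

\begin{theo}\label{T4}
a) There are expressions $f,f'$ of depth at most $k$, admissible in every model, such that in \eqref{tower} we have $f=\theta^2f'$ and $f'\not\equiv0$ for all $\theta$.

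b) There is an absolute constant $\gamma\in(0,1)$ with the following property. For all $k,n\ge1$, with $\ep=\gamma k^{-1/2}n^{-2^{-k}}$, every estimator $\wh\theta$ based on $(X_{i/n})_{i\le n}$ satisfies
\[
\max_{\theta\in\{1,1+\ep\}}\PP_\theta\big(|\wh\theta-\theta|\ge\ep/2\big)\ge\frac14 .
\]
\end{theo}

By (a), $\theta^2$ is the ratio of the time integrals of $ff'$ and $f'^2$, so Theorem \ref{T2} estimates it at the rate $n^{-2^{-k}}$. By (b), this rate cannot be improved uniformly in $\theta$. In particular, no polynomial accuracy is left at depths beyond $\log_2\log n$.

Next we show that Theorem \ref{T3} does not extend to smooth models.

\begin{theo}\label{T5}
Let $d=1$, and let $\wt q_n$ be any estimators that converge in probability to $\qs$ in every analytic model with $\zeta=\infty$. Then there is a non-random $u\in C^\infty([0,1])$ such that, for $X_t=\int_0^te^{u(s)}dW_s$, we have $\limsup_n\PP(\wt q_n=2)=1$.
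\end{theo}

This $X$ comes from a smooth model with two states and only one Brownian motion.

\section{Proofs}\label{S5}

Subsection \ref{S51} contains three facts about paths. Subsection \ref{S52} describes the observables near a regular point and proves Proposition \ref{P1}. These are combined in Subsection \ref{S53} to prove Theorem \ref{T1}. The error bounds for the estimators are established in Subsection \ref{S54}, and Subsection \ref{S55} makes them uniform over a growing set of expressions, which gives Theorem \ref{T3}. The last two subsections deal with Section \ref{S4}.

\subsection{Preliminaries on paths}\label{S51}

\begin{lem}\label{L1}
In an analytic model, $Y$ stays in the leaf of $y_0$ up to $\zeta$ and solves \eqref{sde} on that leaf.
\end{lem}

\pf Almost surely $Y$ solves the rough differential equation driven by the Stratonovich lift of $W$. Such equations with smooth vector fields have unique local solutions, forward and backward in time, and they obey the ordinary chain rule \cite{FH}. For each $s<\zeta$, solve the equation inside the leaf of $Y_s$, with value $Y_s$ at time $s$. By uniqueness this solution equals $Y$ near $s$. Hence the leaf of $Y_s$ is locally constant in $s$, and $Y$ solves the equation in it. (See \cite{Bo} for related results.)\qed

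\begin{lem}\label{L2}
In an analytic model, let $f\not\equiv0$ be an analytic function on $M$. Then almost surely $\{t<\zeta:f(Y_t)=0\}$ is Lebesgue-null.
\end{lem}

\pf Let $\varphi$ be smooth. We claim that almost surely, for almost every $t$ with $\varphi(Y_t)=0$, we have $V_j\varphi(Y_t)=0$ for $j=0,\dots,q$. For $j\ge1$ this follows from the occupation times formula. Applying it again to $V_j\varphi$, we see that it remains to show that $Y$ spends no time in
\[
H=\{\varphi=0,\ V_j\varphi=V_iV_j\varphi=0\text{ for all }i,j\ge1,\ V_0\varphi\ne0\}.
\]
If $Y$ starts from $y\in H$, the martingale part of $\varphi(Y_s)$ is $O_\PP(s^{3/2})$ as $s\downarrow0$. Thus $\varphi(Y_s)/s\to V_0\varphi(y)\ne0$ in probability, and $\PP_y(Y_s\in H)\to0$. By the Markov property and dominated convergence, $\int_0^T\PP(Y_t\in H,Y_{t+s}\in H)\,dt\to0$ for each $T$. By continuity of translations in $L^1$, the same integral tends to $\int_0^T\PP(Y_t\in H)\,dt$. This proves the claim.

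By iteration, for almost every $t$ with $f(Y_t)=0$ all the functions $V_{j_1}\cdots V_{j_i}f$ vanish at $Y_t$. By (A), all derivatives of $f$ then vanish at $Y_t$. This is impossible, since $f$ is analytic, $f\not\equiv0$ and $M$ is connected.\qed

\begin{lem}\label{L3}
Let $\Si$ and $\Si'$ be confounded smooth models, and let $E$ and $E'$ be events of probability one for them. There are $t>0$ and outcomes in $E$ and $E'$, with lifetimes larger than $t$, whose paths satisfy $f(Y_s)=f(Y'_s)$ for all $s\le t$ and all expressions $f$ admissible for $\Si$. Each side is evaluated in its own model.
\end{lem}

\pf Take $t$ such that $P^\Si_t$ and $P_t^{\Si'}$ are not singular, and work on the canonical spaces. There are countably many expressions. So there is a deterministic sequence of partitions of $[0,t]$ along which the following holds almost surely on $\{\zeta>t\}$, in both models, for all expressions and uniformly in $s\le t$. The sums of products of increments of $f(Y)$ and $g(Y)$ converge to $\int_0^s\Ga(f,g)(Y_u)du$. The trapezoidal sums for $\sum_\mu\int_0^sa_\mu(Y)\circ df_\mu(Y)$ converge to that integral. By locality of stochastic integrals, this integral equals $\int_0^s\La(a;f)(Y_u)du$ whenever $\sum a_\mu\nabla f_\mu$ vanishes along the path on $[0,t]$.

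Shrink $E$ and $E'$ to Borel sets of probability one on which these properties hold. The corresponding sets of observed paths are Souslin sets that carry $P_t^\Si$ and $P_t^{\Si'}$, so they intersect. Choose two outcomes with $X=X'$ on $[0,t]$.

The expressions with $f(Y)=f(Y')$ on $[0,t]$ include $1,x^1,\dots,x^d$ and are stable under the ring operations and under $\Ga$. Suppose that they include $a$ and $f$, and that \eqref{adm} holds in $\Si$. The expression
\begin{equation}\label{defect}
\sum_{\mu,\mu'}a_\mu a_{\mu'}\Ga(f_\mu,f_{\mu'}),\qquad\text{whose value is}\quad\Big|\sum_\mu a_\mu\nabla f_\mu\Big|^2,
\end{equation}
vanishes along $Y$, and hence along $Y'$. Therefore $\La(a;f)$ is given along both paths by the same trapezoidal sums. The result follows by induction.\qed

\subsection{Local structure and proof of Proposition \ref{P1}}\label{S52}

\begin{lem}\label{L4}
Let $\Si$ be analytic and $g\in\oa^r$. Let $\ra\subset\oa$ contain the components of $h$ and $g$, be stable under $D_0,\dots,D_r$, and satisfy $G(g,f)\equiv0$ for all $f\in\ra$. Let $m$ be the largest number of elements of $\ra$ with independent differentials at some point. Suppose that $z\in\ra^m$ has independent differentials at $y$, and that $G(g)(y)\neq0$. Then:

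a) On a neighborhood of $y$, every $f\in\oa$ has the form $F_f(z)$, where $F_f$ is analytic on a cube $Q\subset\R^m$ that does not depend on $f$.

b) $r=\qs$ and $m=\ms$.

c) There are iterated brackets $U_1,\dots,U_m$ of $D_0,\dots,D_r$ with $\det(U_iz_k)(y)\ne0$.
\end{lem}

\pf Complete $z$ to analytic coordinates $(z,u)$ that map a neighborhood of $y$ onto a product of cubes $Q\times Q'$, on which $G(g)\ne0$. We work on this neighborhood. By maximality of $m$, no $f\in\ra$ depends on $u$. Hence $D_i$ projects to an analytic vector field $\ov D_i$ on $Q$, and the matrix $C=(D_ig_k)$ is a function of $z$.

For $f\in\ra$, the vector $\nabla f$ lies in the span of $\nabla g_1,\dots,\nabla g_r$. Together with \eqref{D} this gives
\begin{equation}\label{proj}
V_jf=1_{\{j=0\}}\frac{D_0f}{G(g)}+\sum_{i,k=1}^r(V_jg_k)\,(C^{-1})_{ki}\,D_if,\qquad j=0,\dots,q .
\end{equation}
Both sides are derivations, so \eqref{proj} holds for every smooth function $f$ of $z$.

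a) If $f$ and $f'$ are analytic functions of $z$, then so is
\begin{equation}\label{gam}
\Ga(f,f')=\sum_{i,k=1}^rD_if\,(C^{-1})_{ik}\,D_kf'.
\end{equation}
If $a_\mu,f_\mu$ are analytic functions of $z$ satisfying \eqref{adm}, then $\sum a_\mu D_if_\mu=0$ for $i\ge1$. So $\La(a;f)=\sum a_\mu D_0f_\mu/G(g)$ is also an analytic function of $z$. Now use induction on admissible expressions.

b) By (a) and \eqref{proj}, any $r+1$ observables have a vanishing Gram determinant near $y$, and any $m+1$ observables have dependent differentials near $y$. By analyticity the same holds on $M$.

c) Suppose that the Lie algebra of the $\ov D_i$ does not span $\R^m$ at $z(y)$. By Nagano's theorem there is a submanifold $S\ni z(y)$ of positive codimension to which all $\ov D_i$ are tangent. By \eqref{proj}, each $dz(V_j)$ lies pointwise in the span of the $\ov D_i$. So all $V_j$, and all their brackets, are tangent to the submanifold $z^{-1}(S)$. This contradicts (A).\qed

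\noindent{\bf Proof of Proposition \ref{P1}.} A word is either one of the $x^i,g_i$, or is obtained by applying some $D_i$ to an earlier word. So the statements on admissibility follow from \eqref{D0adm} by induction along the list. In case (b), apply Lemma \ref{L4} to the values $\ra$ of the words. A suitable point $y$ exists, because non-zero analytic functions and forms on $M$ are non-zero on dense open sets. We get $r=\qs$ and some $J\in\ja_{\ms}(g)$ with $J\not\equiv0$. Conversely, $\det(U_iz_k)\ne0$ at a point forces the $dz_k$ to be independent there, so $J\equiv0$ when $m>\ms$.\qed

A \emph{frame} at $y$ is a triple $(g,z,U)$, where $g$ and $z$ are admissible families of lengths $\qs$ and $\ms$, the $U_i$ are brackets of the fields \eqref{D}, and $G(g)J\ne0$ at $y$ for $J=\det(U_iz_k)$. If $g$ has length $\qs$, then $\oa$ is stable under these fields by \eqref{D0adm}. Lemma \ref{L4} with $\ra=\oa$ therefore shows that $y$ is regular if and only if it has a frame.

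\begin{lem}\label{L5}
Let $\Si$ and $\Si'$ be analytic models, possibly equal, with the same admissible expressions and the same $\qs$ and $\ms$. Suppose that every admissible expression takes the same value at $y\in M$ and at $y'\in M'$. Then a frame at $y$ is a frame at $y'$, and the functions $F_f$ and $F'_f$ of Lemma \ref{L4} agree on a neighborhood of $z(y)$ that does not depend on $f$.
\end{lem}

\pf The first claim holds because $G(g)J$ is admissible. Next, $U_if=\sum_k(U_iz_k)\,\partial_kF_f(z)$. By Cramer's rule, $\partial_kF_f(z)$ is an admissible expression divided by $J$. By iteration, every derivative of $F_f$ is an admissible expression divided by a power of $J$, and the expression does not depend on the model. So $F_f$ and $F'_f$ have the same Taylor series at $z(y)$. They agree on the intersection of their cubes, which is connected.\qed

\subsection{Proof of Theorem \ref{T1}}\label{S53}

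\begin{lem}\label{L6}
Let $\Si$ and $\ov\Si$ be smooth models, where $\ov c$ has constant rank. Let $\pi$ be a smooth map from an open set $M_0\ni y_0$ to $\ov M$ with
\[
\pi(y_0)=\ov y_0,\qquad \ov h\circ\pi=h,\qquad \pi_*c=\ov c,\qquad \pi_*V_0-\ov V_0\in{\rm range}(\ov c).
\]
Then \eqref{ac} holds, with $\tau$ the exit time of $Y$ from $M_0$.
\end{lem}

\pf Let $\ov V$ be the linear map with columns $\ov V_1,\dots,\ov V_{\ov q}$, and let $\Pi$ be the orthogonal projection onto $(\ker\ov V)^\perp$. Let $\ov V^{+}$ be the inverse of $\ov V$ from its range to $(\ker\ov V)^\perp$. These maps are smooth because the rank is constant. Put $R=\ov V^+\pi_*(V_1,\dots,V_q)$ and $b=\ov V^+(\pi_*V_0-\ov V_0)$, so that $RR^*=\Pi$. With an independent Brownian motion $W'$, set
\[
dB=R(Y)\circ dW+(I-\Pi)(\pi(Y))\circ dW'+b(Y)\,dt .
\]
Then $\pi(Y)$ solves the equation of $\ov\Si$ driven by $B$, up to time $\tau$.

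Let $\tau'$ be the exit time from the interior of a compact neighborhood of $y_0$ in $M_0$, and continue $B$ after $\tau'$ by the increments of $W'$. By L\'evy's theorem the resulting process is a Brownian motion plus a bounded adapted drift. By Girsanov's theorem its law on $[0,t]$ is absolutely continuous with respect to Wiener measure, at total variation distance $O(\sqrt t)$. By pathwise uniqueness, $\pi(Y)$ agrees up to $\tau'$ with the strong solution of the equation of $\ov\Si$, evaluated at this process. Since $\PP(\tau'\le t)\to0$ as $t\downarrow0$, the second part of \eqref{ac} follows. The first part follows by letting the compact set increase to $M_0$.\qed

\noindent{\bf 1) Proof of (a).} Let $\Si'$ be confounded with $\Si$, and take a frame $(g,z,U)$ at some point of $M$. Apply Lemma \ref{L3}, with $E$ the event on which the conclusion of Lemma \ref{L2} holds for all non-zero values of expressions. If $\Si'$ is analytic, choose $E'$ likewise. For some $s\le t$ we have $G(g)J\ne0$ at $Y_s$, and hence at $Y'_s$. In $\Si'$ the $U_i$ are again vector fields. So $\nabla g_1,\dots,\nabla g_{\qs}$ are independent at $Y'_s$, and so are $dz_1,\dots,dz_{\ms}$. This gives the two lower bounds.

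Now let $\Si'$ be analytic. For every subexpression $\La(a;f)$ of an expression admissible for $\Si$, the quantity \eqref{defect} vanishes along $Y'$ on $[0,t]$. By the choice of $E'$ it vanishes on $M'$. So expressions admissible for $\Si$ are admissible for $\Si'$, and the invariants of $\Si'$ are at least those of $\Si$. By symmetry the two models have the same admissible expressions and the same invariants. Taking $s=0$ in Lemma \ref{L3}, we also see that admissible expressions take the same values at $y_0$ and $y_0'$.
\medskip

\noindent{\bf 2) Proof of (b).} Non-regular points are zeros of the analytic function $G(g)J\not\equiv0$, so the first claim follows from Lemma \ref{L2}.

Let $M_0$ be the component of $M_{\rm reg}$ that contains $y_0$. Define $\pi(y)=(f(y))_{f\in\oa}\in\R^{\oa}$ and $\ov M=\pi(M_0)$. Each $y\in M_0$ has a neighborhood as in Lemma \ref{L4}, which we shrink so that the frame is valid on all of it. There $\pi=F\circ z$, with $F=(F_f)_{f\in\oa}:Q\to\ov M$. The map $F$ is injective, since its components include the coordinates of $Q$.

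Consider two such maps $F$ and $F'$, with frames $(g,z,U)$ and $(g',z',U')$. Suppose that $\pi(y_1)=\pi(y_2)$ for points $y_1$ and $y_2$ of the two neighborhoods. By Lemma \ref{L5}, $\pi=F\circ z$ also holds near $y_2$. Thus $F'=F\circ F'_z$ near $z'(y_2)$, where $F'_z$ is analytic. Hence these maps form an analytic atlas of dimension $\ms$, for which $\pi$ is a submersion. The manifold $\ov M$ is Hausdorff because it injects continuously into $\R^\oa$. It is connected and second countable because $\pi$ is continuous, open and onto.

The functions $h$ and $\Ga(z_k,z_{k'})$ are observables. So $h$ and $c$ descend to an analytic map $\ov h$ and an analytic tensor $\ov c$ on $\ov M$. In a chart, \eqref{gam} gives
\begin{equation}\label{cbar}
\ov c=\sum_{i,k=1}^{\qs}(C^{-1})_{ik}\,\ov D_i\otimes\ov D_k .
\end{equation}
The fields $\ov D_1,\dots,\ov D_{\qs}$ are independent because $C=(D_ig_k)$ is invertible, so $\ov c$ has rank $\qs$. By \eqref{proj}, $\pi_*V_0$ equals $\ov D_0/G(g)$ modulo the range of $\ov c$. Its class modulo this range is thus an analytic function of $\pi(y)$.

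By Grauert's theorem \cite{Gr}, $\ov M$ embeds analytically in a Euclidean space. Then $\ov c$ is an analytic nonnegative matrix of constant rank, so $\ov c^{1/2}$ is analytic, and its columns are tangent to $\ov M$. We take these columns as the diffusion vector fields of $\ov\Si$. As the drift we take the representative of the above class that is orthogonal to the range of $\ov c$. With $\ov y_0=\pi(y_0)$, Lemma \ref{L6} gives \eqref{ac}.

For the last claim, apply Lemma \ref{L6} on one chart, with the drift $\ov D_0/G(g)$ and the $\qs$ vector fields $\sum_k(C^{-1/2})_{ik}\ov D_k$. They have the diffusion matrix \eqref{cbar}. Both models satisfy (A), since by (a) the leaf of the starting point has full dimension and the proof of Lemma \ref{L4}(c) applies at every point.
\medskip

\noindent{\bf 3) Proof of (c).} Let $\Si'$ be analytic and confounded with $\Si$, and let $y_0$ be regular. By Step 1, Lemma \ref{L5} applies to $y_0$ and $y'_0$. So $y'_0$ is regular, with the same frame. In the chart $z$, both reduced models have the output map $(F_{x^i})$, the diffusion matrix $(F_{\Ga(z_k,z_{k'})})$, and the drift $(F_{D_0z_k}/F_{G(g)})$ modulo the range of this matrix. They are therefore locally isomorphic. If $\Si'$ has dimension $\ms$, then $z$ is a chart at $y'_0$, so $\Si'$ is locally isomorphic to its own reduced model.

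Conversely, suppose that the reduced models are locally isomorphic. Compose the projection $\pi'$ of $\Si'$ with the isomorphism and apply Lemma \ref{L6}. Both $P_t^\Si$ and $P_t^{\Si'}$ are then at distance $o(1)$ from $P_t^{\ov\Si}$ as $t\downarrow0$. Their masses tend to one, so they are not singular for small $t$.\qed

\subsection{Error bounds and proof of Theorem \ref{T2}}\label{S54}

Let $\Si$ be smooth, and let $(\f_t)$ be the filtration of $W$. Fix a compact neighborhood $\ka$ of $y_0$. From now on $\tau$ is the exit time of $Y$ from the interior of $\ka$, and $\varphi_t=\varphi(Y_{t\wedge\tau})$ for any function $\varphi$. The sets $\{\tau>1\}$ exhaust $\{\zeta>1\}$ as $\ka$ increases.

A family of variables $(\ep_t)$ is \emph{$\de$-small} with constants $K(p)\ge1$ if $\ep_t$ is $\f_{t+\de}$-measurable and, for all $p\ge2$,
\begin{equation}\label{small}
\|\ep_t\|_p\le K(p)\,\de^{1/2},\qquad \|\E(\ep_t\mid\f_t)\|_p\le K(p)\,\de .
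\end{equation}
This property is preserved when $\de$ increases. By It\^o's formula and Burkholder's inequality,
\begin{equation}\label{incr}
\varphi_{t+s}-\varphi_t\ \text{ is $\de$-small for $0\le s\le\de\le1$, with }\ K(p)=Kp\,\big(1+\sup_\ka(|\nabla\varphi|+|L\varphi|)\big).
\end{equation}
For an expression $f$, let $\beta_f\ge2$ bound $|V_{j_1}\cdots V_{j_i}\varphi|$ on $\ka$, for all subexpressions $\varphi$ of $f$ and all $0\le i\le4$.

\begin{lem}\label{L7}
Let $f$ be admissible, of depth at most $k$ and size $s$. There is a $\de_k$-small family $(\ep_t)$ such that $\wh f_t=f_t+\ep_t$ on $\{\tau\ge t+\de_k\}$. Its constants satisfy
\begin{equation}\label{const}
K_f(p)\le(K\,2^sp\,s\,\beta_f)^{K2^s},
\end{equation}
where $K$ depends only on $q$.
\end{lem}

\pf We use induction on the tree. We write $O(x)$ for a variable whose $L^p$ norms are bounded by $x$ times a constant that does not depend on $n$, $t$ or the summation index. The constants are collected in Step 4.
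\medskip

\noindent{\bf 1)} The symbols $1$ and $x^i$ have error zero. Sums and differences are clear. If $f$ and $g$ have the errors $\ep_t$ and $\ep'_t$, then $fg$ has the error $f_t\ep'_t+g_t\ep_t+\ep_t\ep_t'$, which satisfies \eqref{small}.

Now consider a node $\Ga$ or $\La$ of depth $k+1$, and put $\de=\de_k$, $l=l_k$ and $\de'=l\de$. Then $\de'$, $1/l$ and $\de^{1/2}$ are equal up to factors of at most $4$. Let $\g_i=\f_{t+i\de}$ and $I_i=[t+i\de,t+(i+1)\de]$. The following three types of $\f_{t+\de'}$-measurable variables are $\de'$-small:
\begin{itemize}
\item[(M)] sums of at most $l$ martingale differences for $(\g_i)$, each of which is $O(1/l)$;
\item[(R)] variables that are $O(\de^{1/2})$;
\item[(S)] averages of $\varphi_s-\varphi_t$ over $s\in[t,t+\de']$ with non-random weights.
\end{itemize}
For (M) use Burkholder's inequality, and for (S) use \eqref{incr}. We show that on $\{\tau\ge t+\de'\}$ the error is a finite sum of such variables. The variables themselves are defined on the whole probability space.
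\medskip

\noindent{\bf 2) The node $\Ga(f,g)$.} Let $A_i$ be the increment of $f_s$ over $I_i$, and let $e_i=\ep_{t+i\de}$ be the error of $f$. Define $A'_i$ and $e'_i$ in the same way for $g$. Each of these variables with index $i$ is $\g_{i+1}$-measurable and is $O(\de^{1/2})$, and its $\g_i$-conditional mean is $O(\de)$. On $\{\tau\ge t+\de'\}$, the $i$th summand of \eqref{estG} is
\[
(A_i+A_{i+1}+A_{i+2}+e_{i+3}-e_i)\,(A'_{i+1}+e'_{i+2}-e'_{i+1}).
\]
Twelve of the fifteen products have factors with different indices. Condition such a product on $\g_j$, where $j$ is the larger index. It becomes a martingale difference of size $O(\de)$ plus a term $O(\de^{3/2})$. After summation and division by $(l-3)\de$, these products give terms (M) and (R). The other three products are
\[
A_{i+1}A'_{i+1}+\big(A_{i+2}\,e'_{i+2}-A_{i+1}\,e'_{i+1}\big).
\]
The bracket telescopes. Its total contribution is $O(1/l)$, which is of type (R). By It\^o's formula, $A_iA'_i$ is the sum of $\int_{I_i}1_{\{s<\tau\}}\Ga(f,g)_s\,ds$, a martingale difference $O(\de)$ and a term $O(\de^{3/2})$. On $\{\tau\ge t+\de'\}$ the indicator can be dropped. So these products give $\Ga(f,g)_t$ plus terms (S), (M) and (R).
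\medskip

\noindent{\bf 3) The node $\La(a;f)$.} We use vector notation. Apply $V_j$ to the identity $a\cdot V_jf=0$ and sum over $j\ge1$. This gives
\[
\La(a;f)=a\cdot Lf+\frac12\sum_\mu\Ga(a_\mu,f_\mu).
\]
By Step 2 it remains to compare the first sum in \eqref{estL} with $(a\cdot Lf)_t$. We have $\sum w_i=1$, $w_0=w_{l-1}=0$, $0\le w_i\le K/l$ and $|w_i-w_{i-1}|\le K/l^2$.

For $i\ge1$ let $\alpha_i$ be the sum of $a_{t+(i-1)\de}$ and the error of $a$ at that time. Then $\alpha_i$ is $\g_i$-measurable, and $\alpha_i-a_s=O(\de^{1/2})$ for $s\in I_{i-1}\cup I_i$. On $\{\tau\ge t+\de'\}$ the sum in question equals $\de^{-1}\sum_iw_i\,\alpha_i\cdot(A_i+e_{i+1}-e_i)$. Using $a\cdot V_jf=0$ again, we have
\[
\alpha_i\cdot A_i=\int_{I_i}1_{\{s<\tau\}}\,\alpha_i\cdot(Lf)_s\,ds+\sum_{j=1}^q\int_{I_i}1_{\{s<\tau\}}(\alpha_i-a_s)\cdot(V_jf)_s\,dW^j_s .
\]
The last sum is a martingale difference of size $O(\de)$. Replacing $\alpha_i$ by $a_s$ in the first integral costs $O(\de^{3/2})$. So $\de^{-1}\sum w_i\alpha_i\cdot A_i$ gives $(a\cdot Lf)_t$ plus terms (S), (M) and (R).

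Finally, summation by parts yields
\[
\frac1\de\sum_{i=1}^{l-2}w_i\,\alpha_i\cdot(e_{i+1}-e_i)=\frac1\de\sum_{i=1}^{l-1}\kappa_i\cdot e_i,\qquad \kappa_i=w_{i-1}\alpha_{i-1}-w_i\alpha_i,
\]
with $w_0\alpha_0=0$. The coefficient $\kappa_i$ is $\g_i$-measurable, and $\kappa_i=O(l^{-2}+l^{-1}\de^{1/2})=O(\de)$. Hence $\de^{-1}\kappa_i\cdot e_i$ is a martingale difference of size $O(\de^{1/2})$ plus a term $O(\de)$. The former add up to a term (M), and the latter to $O(l\de)$, which is of type (R).
\medskip

\noindent{\bf 4)} Each bound above involves a product of at most two errors of immediate subexpressions, estimated by H\"older's inequality. It involves a bounded number of applications of Burkholder's inequality, whose constant is at most $Kp$, and at most four derivatives of subexpressions. The number of arguments of $\La$ is at most $s$. Therefore
\[
K_f(p)\le(Kp\,s\,\beta_f)^K\,\max_\varphi K_\varphi(2p)^2,
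\]
where $\varphi$ runs over the immediate subexpressions of $f$. The tree has height at most $s$, so \eqref{const} follows by iteration.\qed

\noindent{\bf Proof of Theorem \ref{T2}.} We may restrict ourselves to $\{\tau>1\}$. The first claim follows from Lemma \ref{L7}, \eqref{incr} and \eqref{scales}. For the second, put $\de=\de_k$. Up to a boundary term $O(\de)$, the error is
\[
\de\sum_i\eta_i,\qquad \eta_i=\ep_{i\de}-\frac1\de\int_{i\de}^{(i+1)\de}(f_s-f_{i\de})\,ds .
\]
The $\eta_i$ satisfy \eqref{small}. Their conditional means contribute $O(\de)$. Their centered parts are orthogonal, so they contribute $O(\de\cdot\de^{-1/2}\cdot\de^{1/2})=O(\de)$ in $L^2$.\qed

\subsection{Proof of Theorem \ref{T3} and Remark \ref{Rnoise}}\label{S55}

\noindent{\bf 1)} We first bound $\beta_f$ in an analytic model. The constants $K$ now depend on $\Si$ and $\ka$. By compactness there is $\rho>0$ such that each point of $\ka$ is, in some chart, the center of a polydisc of radius $\rho$ on which $h$ and the coefficients of the $V_j$ are holomorphic and bounded by $K$. Fix $s\ge1$ and put $\rho_i=\rho(1-i/(s+5))$. By Cauchy's inequality, if $|\varphi|\le1$ on the polydisc of radius $\rho_i$, then $|V_j\varphi|\le Ks$ on the polydisc of radius $\rho_{i+1}$.

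By induction, an expression $\varphi$ of size at most $s$ and depth $i$ is bounded by $(Ks)^{2|\varphi|}$ on the polydisc of radius $\rho_i$. Indeed, each node multiplies the product of the bounds of its arguments by at most $(Ks)^2$. Hence we can take $\beta_f\le(Ks)^{2s+4}$ for $|f|\le s$. With $p=2^{s+4}$, the bound \eqref{const} becomes
\begin{equation}\label{dexp}
\log K_f(p)\le K3^s .
\end{equation}

\noindent{\bf 2)} Take $s=k_n$. Then $3^s=(\log n)^{o(1)}$ and $2^{-s}\log n=(\log n)^{1-o(1)}$. So $\de_s\to0$, and for large $n$ we have $K_f(p)\log n\le n^{2^{-s-2}}$ for all admissible $f$ with $|f|\le s$. By Lemma \ref{L7} and Markov's inequality,
\[
\PP\Big(|\wh f_t-f(Y_t)|>\frac1{\log n},\ \tau>1\Big)\le\Big(K_f(p)\,n^{-2^{-s-1}}\log n\Big)^p\le n^{-4}.
\]
There are at most $(4(d+6))^s$ expressions of size at most $s$, and at most $n+1$ times $t$. The Borel--Cantelli lemma shows that almost surely on $\{\zeta>1\}$, for all large $n$,
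\begin{equation}\label{unif}
\max_t|\wh f_t-f(Y_t)|\le\frac1{\log n}\qquad\text{for all admissible $f$ with }|f|\le k_n .
\end{equation}
Thus, for large $n$, no admissible expression with $f\equiv0$ is detected. By Lemma \ref{L2} and continuity of the path, each fixed admissible expression with $f\not\equiv0$ is detected for large $n$.
\medskip

\noindent{\bf 3)} Consider the ideal version of the procedure, with no bound on the size and with ``detected'' replaced by ``not identically zero''. It is non-random. By Proposition \ref{P1}(a), every family $g$ that it produces is admissible and has $G(g)\not\equiv0$. So after at most $q$ additions it reaches a family $g^\star$ to which Proposition \ref{P1}(b) applies.

Before it reaches $g^\star$, the ideal procedure examines only finitely many expressions $G(g,f)$, and all of them are admissible. By Step 2, for large $n$ the actual procedure takes the same decisions and also reaches $g^\star$. From then on, all $G(g^\star,f)$ with $f\in\wa(g^\star)$ and all $J\in\ja_m(g^\star)$ with $m>\ms$ are admissible and identically zero. None of them is detected. If $\ms\ge1$, the first non-zero element $J$ of $\ja_{\ms}(g^\star)$ is detected for large $n$, and its predecessors are not.

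Hence $(\wh q_n,\wh m_n)=(\qs,\ms)$, and $z^n$ is the family $z$ appearing in $J$. The convergence of $\wh z$ follows from \eqref{unif}. By Lemma \ref{L2}, $G(g^\star)J\ne0$ at $Y_t$ for almost every $t$. At such times we have a frame, so $z$ is a chart of the reduced model.\qed

\noindent{\bf Proof of Remark \ref{Rnoise}.} Include in $\f_t$ the variables $\xi_i$ with $i/n\le t$. The error of $\wh x_t$ is an average of increments as in \eqref{incr}, plus an average of $\lfloor\sqrt n\rfloor$ noise variables that are independent of $\f_t$. The latter is centered, and its $L^p$ norm is at most $Kp^2n^{-1/4}$. So the error is $\de_0$-small, with constants $Kp^2\beta_x$. This is the only change in the proof of Lemma \ref{L7}, where $K$ now also depends on the law of the noise. The bounds in \eqref{scales} hold with $\sqrt n$ in place of $n$. In Step 2 above we replace $n$ by $\sqrt n$ in the powers $n^{\pm2^{-j}}$ and take $p=2^{s+5}$, which does not affect \eqref{dexp}.\qed

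\subsection{Proof of Theorem \ref{T4}}

a) Put $v_j=\psi(S^j)^2$ for $1\le j<k$, and $v_k=\theta^2$. Then $v_1=\Ga(x,x)$, and
\[
\Ga(v_j,v_j)=\big(1-(v_j-2)^2\big)\,v_{j+1},\qquad 1\le j<k .
\]
The factor in brackets is $\cos^2S^j\not\equiv0$. By the quotient rule and induction, $v_j$ is a ratio of two expressions of depth at most $j$ that contain no $\La$, and the denominator is not identically zero.
\medskip

b) We use a generalized coupling with a feedback drift, a device from the ergodic theory of Markov processes \cite{BKS}. Let $S$ solve \eqref{tower} with $\theta=1$, and let $\sigma^j$ be the volatility of $S^j$. Put $\eta=\gamma^2/k$ and $\lambda_j=n^{2^{-j}}$. Define $\wt S$, starting from $0$, by
\[
d\wt S^j=\wt\sigma^j\,dW^j+\lambda_j(S^j-\wt S^j)\,dt\quad(1\le j\le k-1),\qquad d\wt S^0=\wt\sigma^0\,dW^0,
\]
where $\wt\sigma^{k-1}=1+\ep$ and $\wt\sigma^j=\psi(\wt S^{j+1})$ for $j<k-1$. All volatilities lie in $[1,2]$. We claim that for all $t$
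\begin{equation}\label{casc}
\E(\sigma^j_t-\wt\sigma^j_t)^2\le\frac\eta{\lambda_j}\quad(0\le j<k),\qquad \E(S^j_t-\wt S^j_t)^2\le\frac\eta{\lambda_j^2}\quad(1\le j<k).
\end{equation}
The first bound holds for $j=k-1$, because $\ep^2=\eta/\lambda_{k-1}$. The first bound for $j\ge1$ implies the second one, because
\[
S^j_t-\wt S^j_t=\int_0^te^{-\lambda_j(t-s)}(\sigma_s^j-\wt\sigma_s^j)\,dW^j_s .
\]
The second bound for $j$ implies the first one for $j-1$, because $|\psi'|\le1$ and $\lambda_j^2=\lambda_{j-1}$. This proves \eqref{casc}.

The process $\wt S$ solves \eqref{tower} with $\theta=1+\ep$, driven by $W$ plus a drift $b$. Here $b^0=0$ and $b^j=\lambda_j(S^j-\wt S^j)/\wt\sigma^j$, so $\E\int_0^1|b|^2dt\le k\eta=\gamma^2$. The Kullback--Leibler divergence of the law of $\wt S$ from the law of the model with $\theta=1+\ep$ is therefore at most $\gamma^2/2$.

Conditionally on $(W^j)_{j\ge1}$, the $n$ increments of $S^0$ are independent centered Gaussian variables with variances in $[1/n,4/n]$, and the same holds for $\wt S^0$. The conditional divergence between these two vectors is at most $Kn\int_0^1(\sigma^0_t-\wt\sigma^0_t)^2dt$, with an absolute constant $K$. By \eqref{casc} its expectation is at most $K\eta$. By convexity, the same bound holds for the unconditional laws.

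Pinsker's inequality and the triangle inequality now show that the laws of the observations under $\theta=1$ and $\theta=1+\ep$ differ by at most $K\gamma$ on every event. Choose $\gamma$ with $K\gamma\le1/2$. The events $\{|\wh\theta-1|<\ep/2\}$ and $\{|\wh\theta-1-\ep|<\ep/2\}$ are disjoint, and the claim follows.\qed

\subsection{Proof of Theorem \ref{T5}}

We use a category argument, in the spirit of \cite{DP}. For continuous $u$, let $\PP_u$ be the law of $\int_0^\cdot e^{u(s)}dW_s$. For fixed $n$, the Gaussian law of the observations is continuous in total variation as a function of $u\in C([0,1])$. Hence
\[
H_j=\{u\in C^\infty([0,1]):\ \PP_u(\wt q_n=2)>1-1/j\ \text{ for some }n\ge j\}
\]
is open in the Fr\'echet space $C^\infty([0,1])$. By Baire's theorem it suffices to show that each $H_j$ is dense.

Fix a polynomial $u_0$, an integer $k\ge1$ and $\eta>0$. Let $B^k$ be a Brownian motion independent of $W$, and put $B^i_t=\int_0^tB_s^{i+1}ds$ for $0\le i<k$. Choose $\ep>0$ such that $\|\ep B^0\|_{C^k}<\eta$ with probability at least $1/2$, and set $u=u_0+\ep B^0$.

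The equation $dX=e^udW$ defines an analytic model with state $(X,t,B^0,\dots,B^k)$ and two Brownian motions. Put $v=\Ga(x,x)=e^{2u}$. For $i<k$ we have $\nabla V_0^iv=0$, so $V_0^{i+1}v=\La(1;V_0^iv)$ is an observable. Since $\nabla x=(e^u,0)$ and $\nabla V_0^kv=(0,2\ep v)$, this model has $\qs=2$.

By consistency there is $n\ge j$ with $\E\,\PP_u(\wt q_n\ne2)<1/(2j)$. By Markov's inequality, $\PP_u(\wt q_n\ne2)<1/j$ with probability larger than $1/2$. So some realization $u\in C^k([0,1])$ satisfies both this inequality and $\|u-u_0\|_{C^k}<\eta$. A polynomial close enough to $u$ in $C^k$ satisfies both as well, and it lies in $H_j$. Since polynomials are dense in $C^\infty([0,1])$ and $k$ and $\eta$ are arbitrary, $H_j$ is dense.\qed

\begin{thebibliography}{99}
\small

\bibitem{AMS} Allaj, E., Mancino, M.E. and Sanfelici, S. (2024): Identifying the number of latent factors of stochastic volatility models. Working Paper 02/2024, DISEI, Universit\`a di Firenze.

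\bibitem{BM} Barucci, E., Malliavin, P., Mancino, M.E., Ren\`o, R. and Thalmaier, A. (2003): The price-volatility feedback rate: an implementable mathematical indicator of market stability. {\it Math. Finance} 13, 17--35.

\bibitem{Bo} Boutaib, Y. (2023): The accessibility problem for geometric rough differential equations. {\it J. Dyn. Control Syst.} 29.

\bibitem{BJ} Bryson, A.E. and Johansen, D.E. (1965): Linear filtering for time-varying systems using measurements containing colored noise. {\it IEEE Trans. Automat. Control} 10, 4--10.

\bibitem{BKS} Butkovsky, O., Kulik, A. and Scheutzow, M. (2020): Generalized couplings and ergodic rates for SPDEs and other Markov models. {\it Ann. Appl. Probab.} 30, 1--39.

\bibitem{CD} Corradi, V. and Distaso, W. (2004): Testing for one-factor models versus stochastic volatility models. Working Paper WP--CEA--08-2004, Cass Business School.

\bibitem{CKX} Crisan, D., Kouritzin, M. and Xiong, J. (2009): Nonlinear filtering with signal dependent observation noise. {\it Electron. J. Probab.} 14, 1863--1883.

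\bibitem{DP} Dembo, A. and Peres, Y. (1994): A topological criterion for hypothesis testing. {\it Ann. Statist.} 22, 106--117.

\bibitem{FP} Fissler, T. and Podolskij, M. (2017): Testing the maximal rank of the volatility process for continuous diffusions observed with noise. {\it Bernoulli} 23, 3021--3066.

\bibitem{Fl} Fliess, M. (1983): R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. {\it Invent. Math.} 71, 521--537.

\bibitem{FH} Friz, P.K. and Hairer, M. (2020): {\it A Course on Rough Paths}, 2nd edition. Springer.

\bibitem{Ga} Garcia, C., Perea Dur\'an, L., Venezia, A. and Conradie, A. (2026): From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423.

\bibitem{Gr} Grauert, H. (1958): On Levi's problem and the imbedding of real-analytic manifolds. {\it Ann. of Math.} 68, 460--472.

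\bibitem{Ha} Hasan, A., Pereira, J.M., Farsiu, S. and Tarokh, V. (2020): Identifying latent stochastic differential equations. arXiv:2007.06075.

\bibitem{HK} Hermann, R. and Krener, A.J. (1977): Nonlinear controllability and observability. {\it IEEE Trans. Automat. Control} 22, 728--740.

\bibitem{Ho} Hoffmann, M. (2002): Rate of convergence for parametric estimation in a stochastic volatility model. {\it Stochastic Process. Appl.} 97, 147--170.

\bibitem{JLT} Jacod, J., Lejay, A. and Talay, D. (2008): Estimation of the Brownian dimension of a continuous It\^o process. {\it Bernoulli} 14, 469--498.

\bibitem{JP} Jacod, J. and Podolskij, M. (2013): A test for the rank of the volatility process: the random perturbation approach. {\it Ann. Statist.} 41, 2391--2427. arXiv:1212.5490.

\bibitem{MMR} Malliavin, P., Mancino, M.E. and Recchioni, M.C. (2007): A non-parametric calibration of the HJM geometry: an application of It\^o calculus to financial statistics. {\it Japan. J. Math.} 2, 55--77.

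\bibitem{Na} Nagano, T. (1966): Linear differential systems with singularities and an application to transitive Lie algebras. {\it J. Math. Soc. Japan} 18, 398--404.

\bibitem{PR} Podolskij, M. and Rosenbaum, M. (2012): Testing the local volatility assumption: a statistical approach. {\it Ann. Finance} 8, 31--48.

\bibitem{RW} Rei\ss, M. and Winkelmann, L. (2023): Inference on the maximal rank of time-varying covariance matrices using high-frequency data. {\it Ann. Statist.} 51, 791--815.

\bibitem{St} Steck, J. (2026): Testing the rank of the spot covariance matrix of a multidimensional It\^o semi-martingale. arXiv:2607.15945.

\bibitem{Su} Sussmann, H.J. (1977): Existence and uniqueness of minimal realizations of nonlinear systems. {\it Math. Systems Theory} 10, 263--284.

\bibitem{Ve} Vetter, M. (2015): Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. {\it Bernoulli} 21, 2393--2418.

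\bibitem{Zh} Zhou, B. (1996): High-frequency data and volatility in foreign-exchange rates. {\it J. Bus. Econom. Statist.} 14, 45--52.

\end{thebibliography}

\end{document}
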